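# Counterfactual harm over long horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

To avoid harming someone over a sequence of decisions, an agent has to keep track of what would have happened without it. It is not known how much counterfactual reasoning this takes. In this paper we show that a fixed number of imagined trajectories is enough whenever the default outcome is stable to noise. We consider agents that sample $K$ counterfactual worlds as they act. In any fully observed Markov environment, and however the agent adapts to its samples, the expected harm that it imagines is within $\sqrt{2\nu(1/K)}$ of the expected harm that it causes. Here $\nu$ is the noise sensitivity of the default outcome, and there is no other dependence on the horizon, states or actions. This reduces harm aversion to ordinary reinforcement learning and gives a polynomial-time approximation scheme for noise-stable environments. For default outcomes of bounded influence, the memory of $\Theta(1/\varepsilon^2)$ worlds is necessary and sufficient for regret $\varepsilon$. Under the exponential time hypothesis, the exponent of our running time is also essentially optimal. Exact harm aversion is PSPACE-hard, and undecidable for episodes of random length, even when experiments identify every counterfactual.

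## 1 Introduction

A course of treatment or the management of a portfolio consists of many decisions, and the people affected care about where these decisions leave them. Richens, Beard and Thompson [1] defined the harm of an action as the utility a person loses relative to what they would have had under a default action. They showed that factual objectives can lead to needless harm after a distributional shift, and proposed maximizing a harm-penalized utility instead. Their theorems concern a single action. For sequential problems they suggest adding a one-step harm penalty to the Bellman equation.

For example, consider a disease that half of untreated patients survive, and a course of treatment that ends with a choice between two drugs. Either drug gives 80% survival. An early test has no bearing on survival under either drug, so it can be dropped from the state of the decision process. But the test says which drug would save every patient who would have survived untreated. A doctor who remembers it harms nobody. A doctor who acts on the current state alone kills one patient in ten who would otherwise have lived. No choice of reward makes up for this, because the missing information concerns a world that did not occur.

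A natural remedy is to let the agent imagine a few such worlds and penalize it for the harm it sees in them. The agent is then graded on samples that it can observe and adapt to at every step. It could learn to protect its imagined patients at the expense of the real one. This raises three questions.

**Question 1.** Can a few sampled worlds measure the harm caused by an agent that optimizes against them?

**Question 2.** Is there a Bellman equation that balances benefit and harm over a whole trajectory?

**Question 3.** How much memory and computation does harm aversion require?

Section 2 gives the setup. In section 3 we answer Question 1 with our main theorem, an error bound that holds for all agents and depends only on the noise sensitivity of the default outcome. In section 4 we derive the Bellman equation, and in section 5 we prove matching lower bounds. Section 6 applies the results to repeated dosing.

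## 2 Preliminaries

### 2.1 Sequential structural causal models

**Definition 1 (Environment).** An environment is a structural causal model (SCM) with a fixed initial state $S_0=s_0$, independent exogenous *shocks* $E_t\sim P_t$, and mechanisms
$$S_t=f_t(S_{t-1},A_t,E_t),\qquad t=1,\dots,T.$$
The user has utility $U(S_T)\in[0,1]$, and there is a default policy $\bar a_t(s)$. The *default trajectory* is
$$X_0=s_0,\qquad X_t=g_t(X_{t-1},E_t),\qquad g_t(x,e):=f_t(x,\bar a_t(x),e).$$
We write $\bar U(E)=U(X_T)$ for the default utility as a function of $E=(E_1,\dots,E_T)$.

Cumulative rewards and action costs can be included in the state, and a randomized default can be included in the shocks. All spaces are standard Borel and all maps are measurable. Computational statements concern finite environments, given as tables of rational numbers for each step. As in [1], we assume that the SCM is known.

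### 2.2 Decision theoretic setup

An *agent* $\pi$ chooses $A_t$ using the earlier states and actions, together with private randomness that is independent of the shocks. It learns about the shocks only through its own transitions. After the transition $(S_{t-1},A_t,S_t)=(s,a,s')$, the posterior $q_t$ is the law $P_t$ conditioned on $f_t(s,a,E_t)=s'$.

**Definition 2 (Harm and harm-penalized utility, after [1]).** The harm of a trajectory is
$$h=\mathbb E\big[\max\{0,\bar U(E)-U(S_T)\}\;\big|\;S_{0:T},A_{1:T}\big].$$
The expected harm of an agent is $H(\pi)=\mathbb E[h]$. For harm aversion $\lambda>0$, its expected harm-penalized utility (HPU) is
$$V(\pi)=\mathbb E[U(S_T)]-\lambda H(\pi).$$
Its *regret* is $V^*-V(\pi)$, where $V^*$ is the supremum over all agents.

**Example 1: a forgotten test.** In the example from section 1, the agent first decides whether to treat, and the default is not to. The test result $Z$ and a later event $c$ are independent fair signs. An untreated patient survives if and only if $c=Z$. A treated patient's state shows $Z$ for one step and then forgets it. Later, before $c$ occurs, the agent picks a drug $b\in\{-1,1\}$. The patient survives if $c=b$, and otherwise survives with probability $0.6$.

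Every agent that treats achieves 80% survival and has harm $0.2\,P(b\neq Z)$. This is $0$ if the agent remembers $Z$, and $0.1$ if it acts on the current state. Every reward function on transitions has an optimal policy that depends only on the time and the current state. That policy either never treats or causes harm $0.1$, even if the reward was designed with knowledge of the SCM.

### 2.3 Noise sensitivity

We use the following version of a notion from the analysis of Boolean functions [2, 3].

**Definition 3 (Noise sensitivity and influence).** Let $E^\gamma$ be obtained from $E$ by redrawing each shock independently with probability $\gamma$. Let $E^{(t)}$ be obtained by redrawing shock $t$ alone. The noise sensitivity and the total influence of the default outcome are
$$\nu(\gamma)=\mathbb E\max\{0,\bar U(E)-\bar U(E^\gamma)\},\qquad I=\sum_{t=1}^T\mathbb E\max\{0,\bar U(E)-\bar U(E^{(t)})\}.$$
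A class of environments is *noise stable* if $\nu(\gamma)\to0$ as $\gamma\to0$, uniformly over the class.

Thus $\nu(\gamma)$ is the harm we would attribute to the default policy itself if we failed to carry a fraction $\gamma$ of the shocks over to the counterfactual world. It depends only on the default process, and places no restriction on what other actions do.

We always have $\nu(\gamma)\le\gamma I$ (Appendix B). If any two states driven by the same shock merge with probability at least $\beta$ under the default policy, then $I\le\frac12\sum_{k\geq0}(1-\beta)^k=1/(2\beta)$ for every horizon. Section 6 gives a noise-stable process that never forgets its past.

## 3 Imagined harm

We now equip the agent with samples of the default trajectory, which it updates as it acts.

**Definition 4 ($K$-world agent).** A $K$-world agent keeps imagined states $X^1_t,\dots,X^K_t$, all starting at $s_0$. After each transition it draws $E^1_t,\dots,E^K_t$ independently from $q_t$ and sets $X^i_t=g_t(X^i_{t-1},E^i_t)$. Its actions may depend in any way on everything it has observed and imagined so far. Its *imagined harm* is
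$$\hat h=\frac1K\sum_{i=1}^K\max\{0,U(X^i_T)-U(S_T)\},\qquad \hat H(\pi)=\mathbb E[\hat h].$$

The actions depend on the samples, and they also determine what is learned about later shocks. So the imagined worlds are generally not independent posterior samples given the factual trajectory, and the usual Monte Carlo bound does not apply. Our main result limits what an agent can gain from this.

**Theorem 1 (Imagined harm tracks true harm).** *For every environment, every $K\ge1$ and every $K$-world agent $\pi$,*
$$\mathbb E\big[(\hat h-h)^2\big]\le 8\,\nu(1/K),\qquad |\hat H(\pi)-H(\pi)|\le\sqrt{2\,\nu(1/K)}\le\sqrt{2I/K}.$$
(Proof: see Appendices A and B.)

The first bound concerns the harm done in an individual episode. The second shows that imagined harm remains accurate under any amount of optimization.

The proof replaces the real shocks by imagined ones, one step at a time. Once we condition on all the real shocks, including those still to come, the sampling errors of different steps are orthogonal. Their total variance is controlled by the default process alone. This works because the agent can choose what it learns about the default trajectory, but cannot change that trajectory.

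**Example 2: wishful thinking.** The dependence on $\nu$ cannot be removed. In Example 1, let $Z$ be the product of $L$ fair signs. A treating agent cannot observe the first sign, and chooses whether to observe each of the others. An unobserved sign re-randomizes the $K$ imagined products independently, while an observed sign flips them together.

The agent can therefore look away until all $K$ products agree, observe every remaining sign, and set $b$ to the common value. With probability tending to one as $L\to\infty$, it has $\hat h=0$. But it knows nothing about the real $Z$. So $h=1/2$ whenever the patient dies, and $H=0.1$.

Now add a final observed shock that kills an untreated patient with probability $1-v$. As $L\to\infty$, the limit of $\nu(1/K)$ lies in $[v/4,v/2]$, and $\mathbb E[(\hat h-h)^2]\to v/20$. Hence the first bound of Theorem 1 is sharp up to a constant, for every $K$ and at every scale of $\nu$.

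## 4 Harm in sequential decision making

The tuple $(S_t,X_t^1,\dots,X_t^K)$ is the state of a fully observed Markov decision process (MDP). We give it the terminal reward $U(S_T)-\lambda\hat h$ and call it the *$K$-world MDP*. In a finite environment, let
$$\kappa_t(x'\mid x;s,a,s')=P\big(g_t(x,E_t)=x'\mid f_t(s,a,E_t)=s'\big).$$
The Bellman equation is then
$$\hat V_T(s,\mathbf x)=U(s)-\frac\lambda K\sum_i\max\{0,U(x_i)-U(s)\},$$
$$\hat V_{t-1}(s,\mathbf x)=\max_a\sum_{s',\mathbf x'}P\big(f_t(s,a,E_t)=s'\big)\prod_{i}\kappa_t(x'_i\mid x_i;s,a,s')\;\hat V_t(s',\mathbf x').\tag{1}$$

**Theorem 2 ($K$ worlds suffice).** *In every environment, any policy that is within $\delta$ of optimal in the $K$-world MDP has regret at most*
$$\delta+\lambda\sqrt{2\,\nu(1/K)}.$$
*In particular, $K=\max\{1,\lceil2\lambda^2I/\varepsilon^2\rceil\}$ worlds give regret at most $\delta+\varepsilon$. For a finite environment with $n$ states and description length $N$, equation (1) can be solved in time $n^{O(K)}\mathrm{poly}(N,K)$. Hence for fixed $\lambda$, HPU maximization has an additive polynomial-time approximation scheme on every noise-stable class.* (Proof: see Appendix B.)

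Regret is measured against all agents, including those that perform exact counterfactual inference with unlimited memory. In large environments, any reinforcement learning method can replace (1), and its suboptimality enters only through $\delta$.

Theorem 2 also limits needless harm in the sense of [1]. If $\pi$ solves (1), then no agent with at least the same expected utility causes less harm than $H(\pi)-\sqrt{2\nu(1/K)}$.

Noise stability is not needed if some of the world's randomness fails to carry over to the counterfactual world. Following Lucas and Kemp [4], say that a model has *irreducible chance* $\gamma>0$ if each counterfactual shock is independently redrawn with probability $\gamma$. We apply this from the agent's first departure from the default onwards, so the default policy remains harmless. Harm is defined using the redrawn shocks. Each imagined world redraws its shocks in the same way, and the $K$-world state records whether a departure has occurred.

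**Theorem 3 (Irreducible chance).** *With irreducible chance $\gamma$, for arbitrary mechanisms and every $K$-world agent,*
$$\mathbb E\big[(\hat h-h)^2\big]\le\frac1{4\gamma K},\qquad|\hat H(\pi)-H(\pi)|\le\frac1{4\sqrt{\gamma K}}.$$
*A $\delta$-optimal policy of the $K$-world MDP has regret at most $\delta+\lambda/(4\sqrt{\gamma K})$.* (Proof: see Appendix B.)

## 5 Memory and computation are necessary for harm aversion

Could a differently designed agent do much better? And is the difficulty only a consequence of counterfactuals being unidentifiable? We answer both questions in the negative, using the following environments.

**Definition 5 (Test environment).** A finite environment is a test environment if each step consists of three variables:

1. a binary switch $Q_t$, which is a deterministic function of $(S_{t-1},A_t)$;
2. a reading $C_t$, which equals $E_t$ if $Q_t=1$ and is blank otherwise;
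3. the state $S_t$, which is a deterministic function of $(S_{t-1},A_t,C_t)$ and displays $C_t$.

The only random mechanism in a step is that of $C_t$, and it is random at only one value of its one parent. So all SCMs with this graph, independent noise and the same interventional distributions have the same counterfactuals.

We say that an agent has $k$ *memory states* if it carries only a variable with $k$ values from one step to the next. It also has access to the time, the current state and its private randomness. The solution of (1) uses $n^K$ memory states.

**Theorem 4 (The memory of $K$ worlds is necessary).** *For every $\lambda>0$ and $K\ge1$ there is a test environment with $I\le1$ and $n$ states in which every agent with at most $n^K$ memory states has regret at least*
$$\frac{\lambda}{160\,(2+\lambda)\sqrt K}.$$
(Proof: see Appendix C.)

So for fixed $\lambda$ and $I\le1$, the best worst-case regret with this much memory is $\Theta(1/\sqrt K)$. No other use of the memory improves on imagining $K$ worlds by more than a constant factor.

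**Theorem 5 (Computational limits).** *Fix a rational $\lambda>0$.*

1. *For test environments with $I\le3/2$, computing $V^*$ to within $\varepsilon$ is PSPACE-hard when $1/\varepsilon$ is given in unary. Under the exponential time hypothesis (ETH), it cannot be done in time $N^{O(\varepsilon^{-2+\eta})}$ for any $\eta\in(0,2)$.*
2. *For periodic test environments whose episodes last a geometrically distributed number of rounds, it is undecidable whether any agent has a higher expected HPU than the default policy.*
3. *If harm is replaced by the path-specific harm of [1], computing $V^*$ to within the constant $\lambda/(10+5\lambda)$ is NP-hard, even with identified counterfactuals and only two random shocks.*

(Proof: see Appendix D.)

For $\lambda=0$ all of these problems can be solved in polynomial time. Part 1 shows that the running time $N^{O(1/\varepsilon^2)}$ from Theorem 2 has the right power of $\varepsilon$ in its exponent. Part 3 separates the two definitions of harm in [1]. Path-specific harm lets the agent's actions enter the counterfactual world, and then there is no approximation scheme unless P = NP.

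## 6 Illustration: Repeated dosing

Consider a sequential version of the dose-response model in [1]. On day $t$ the patient receives a dose $a_t$, and their symptom score improves by
$$\theta_{1,t}\,a_t+\theta_{2,t}\,B(a_t)+\zeta_t.$$
Here $B$ is a spline with $B(0)=0$, and the shocks $E_t=(\theta_{1,t},\theta_{2,t},\zeta_t)$ are independent Gaussian vectors. The agent observes only the score, so it cannot tell how much of an improvement is due to the drug. The default dose is zero. Utility is any nondecreasing function from the final score to $[0,1]$, such as an indicator of remission.

The default score is a random walk, which never forgets a shock. For identically distributed shocks and a remission threshold at the median, $I$ grows like $\sqrt T$. Nevertheless $\nu(\gamma)\le\sqrt\gamma/4$ (Appendix E), so Theorem 1 gives
$$|\hat H(\pi)-H(\pi)|\le \frac{1}{\sqrt2\,K^{1/4}}$$
for every dosing policy and every length of treatment. The same bound holds if the drug has arbitrary nonlinear and cumulative effects on a fully observed state, since these leave the default process unchanged.

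## 7 Related work

The closest work on sequential harm uses policies of the factual state. Li, Wu and Shi [5] prove regret bounds for learning with one-step harm penalties, similar to the Bellman equation in [1]. Vaskov, Schwarting and Baker [6] constrain multi-step harm using counterfactual rollouts during training, and discuss the parameter of [4]. Example 1 shows that policies of the factual state can have constant regret for the harm of a trajectory. To our knowledge, Theorem 2 is the first approximation scheme for that objective.

Kallus [7], Koch and Imai [8], and Lally, Kazemi and Paoletti [9] study identification and bounds, which are complementary to our questions. Tsirtsis and Gomez-Rodriguez [10] prove NP-hardness for improving an observed episode in hindsight. Richens and Everitt [11] show that robust agents must learn interventional models.

Sampling counterfactual trajectories from the noise posterior is standard [12, 13]. The $K$-world MDP is an unweighted instance of the particle belief MDP of Lim et al. [14], whose guarantees for general partially observed problems deteriorate with the horizon. Bounds from adaptive data analysis [15] charge for the information that the actions carry about the samples, which can grow linearly with $T$. Theorem 1 has neither dependence. Its proof combines a hybrid argument with the variance decomposition of Efron and Stein [16]. Our reductions build on those for partially observed planning [17, 18]. In parts 1 and 2 of Theorem 5 they must also work when the agent cannot affect the hidden state.

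## 8 Conclusion

Richens, Beard and Thompson argued that harm aversion requires counterfactual reasoning. We have determined how much it requires in sequential decisions with bounded influence. The memory of order $1/\varepsilon^2$ imagined worlds is necessary and sufficient, however long the agent acts. More generally, noise stability makes imagined harm safe to optimize.

Our guarantees assume a known SCM, independent shocks and a fully observed state. For noise-sensitive finite environments without irreducible chance, we leave open whether some other method achieves constant accuracy in polynomial time.

# Appendices

## A

In this appendix we prove the sampling inequality behind Theorems 1–3.

Let $P=\bigotimes_tP_t$, and let $\mathsf P_t$ be the operator that integrates coordinate $t$ against $P_t$. A bounded function $\psi$ of the shocks has the orthogonal decomposition [3, Chapter 8]
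$$\psi=\sum_{R\subseteq\{1,\dots,T\}}\psi_R,\qquad\psi_R=\prod_{t\in R}(\mathrm{Id}-\mathsf P_t)\prod_{t\notin R}\mathsf P_t\,\psi$$
in $L^2(P)$. Fix $\gamma\in[0,1]$ and put $\rho=1-\gamma$. Define $\mathsf N_t=\rho\,\mathrm{Id}+\gamma\mathsf P_t$ and $\mathsf N=\mathsf N_1\cdots\mathsf N_T$. Then $\mathsf N\psi(E)=\mathbb E[\psi(E^\gamma)\mid E]$. The operator $\mathsf N_t$ multiplies $\psi_R$ by $\rho$ if $t\in R$, and fixes it otherwise.

Consider a $K$-world agent that draws its imagined shocks from $\rho q_t+\gamma P_t$. Definition 4 is the case $\gamma=0$. The agent uses a private seed $\omega_0$ to choose actions, and an independent seed $\omega_t$ for its draws at step $t$. Let $\mathcal F_t$ be generated by $\omega_0$ and all states, actions and imagined shocks up to step $t$. Then $A_t$ is $\mathcal F_{t-1}$-measurable. Write $E^i=(E^i_1,\dots,E^i_T)$.

**Lemma 1.** *For every such agent and every bounded $\psi$, each $E^i$ has law $P$, and*
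$$\mathbb E\Big[\Big(\frac1K\sum_{i}\psi(E^i)-\mathbb E[\mathsf N\psi(E)\mid\mathcal F_T]\Big)^2\Big]\le\frac1K\sum_{R}\Big(\sum_{j=0}^{|R|-1}\rho^{2j}\Big)\|\psi_R\|^2.\tag{2}$$

*Proof.* For $0\le t\le T$ define
$$E^{i,t}=(E^i_1,\dots,E^i_t,E_{t+1},\dots,E_T),\qquad\psi_t=\mathsf N_{t+1}\cdots\mathsf N_T\psi,\qquad M_t=\frac1K\sum_i\psi_t(E^{i,t}).$$
Thus $M_0=\mathsf N\psi(E)$ and $M_T=\frac1K\sum_i\psi(E^i)$. For $t\ge1$ also define
$$\bar M_t=\frac1K\sum_i\int\psi_{t-1}(E^i_{<t},e,E_{>t})\,q_t(de).$$

*Step 1: each $E^{i,t}$ has law $P$.* The shock $E_t$ is independent of $\mathcal F_{t-1}$, and its conditional law given $\mathcal F_{t-1}$ and $S_t$ is $q_t$. Hence $\mathbb E[q_t\mid\mathcal F_{t-1}]=P_t$, and $E^i_t$ has conditional law $P_t$ given $\mathcal F_{t-1}$. By induction, $(E^i_1,\dots,E^i_t)$ has the product law. The remaining coordinates $E_{>t}$ are independent of $\mathcal F_t$, which proves the claim.

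*Step 2: conditioning on the agent's view.* Given $\mathcal F_t$, the shock $E_t$ has law $q_t$, since the draws at step $t$ depend only on the observed transition and $\omega_t$. Everything the agent sees later is a function of the variables generating $\mathcal F_t$ and of $(E_{>t},\omega_{>t})$. The latter pair is independent of $(\mathcal F_t,E_t)$. So $E_t$ still has law $q_t$ given $\mathcal F_T$ and $E_{>t}$. Therefore
$$\mathbb E[M_{t-1}\mid\mathcal F_T,E_{>t}]=\bar M_t.\tag{3}$$
Applying the same fact for $t=T,\dots,1$ shows that $E$ has law $\bigotimes_tq_t$ given $\mathcal F_T$.

*Step 3: conditioning on all real shocks.* Let $\mathcal G_t=\mathcal F_t\vee\sigma(E_1,\dots,E_T)$. The transition at step $t$, and hence $q_t$, is $\mathcal G_{t-1}$-measurable. The seed $\omega_t$ is independent of $\mathcal G_{t-1}$. So given $\mathcal G_{t-1}$, the draws $E^1_t,\dots,E^K_t$ are independent with law $\rho q_t+\gamma P_t$. Since $\psi_{t-1}=\mathsf N_t\psi_t$,
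$$\mathbb E[M_t\mid\mathcal G_{t-1}]=\bar M_t.$$
Thus $\xi_t=M_t-\bar M_t$ is a martingale difference sequence for $(\mathcal G_t)$.

*Step 4: telescoping.* The variable $M_T$ is $\mathcal F_T$-measurable. By (3),
$$M_T-\mathbb E[M_0\mid\mathcal F_T]=\sum_t\mathbb E[M_t-M_{t-1}\mid\mathcal F_T]=\mathbb E\Big[\sum_t\xi_t\;\Big|\;\mathcal F_T\Big].$$
By Jensen's inequality and the orthogonality of martingale differences, the left side of (2) is at most $\sum_t\mathbb E[\xi_t^2]$.

*Step 5: the variance of one step.* Conditional independence in Step 3 gives
$$\mathbb E[\xi_t^2]=\frac1{K^2}\sum_i\mathbb E\operatorname{Var}\big(\psi_t(E^{i,t})\mid\mathcal G_{t-1}\big).$$
The variable $\mathsf P_t\psi_t(E^{i,t})$ does not depend on coordinate $t$, so it is $\mathcal G_{t-1}$-measurable. The conditional variance is at most the conditional mean square deviation from this variable. By Step 1,
$$\mathbb E[\xi_t^2]\le\frac1K\|\psi_t-\mathsf P_t\psi_t\|^2=\frac1K\sum_{R\ni t}\rho^{2|R\cap\{t+1,\dots,T\}|}\|\psi_R\|^2.$$
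As $t$ ranges over $R$, the size of $R\cap\{t+1,\dots,T\}$ takes each value $0,\dots,|R|-1$ once. Summing over $t$ gives (2). ∎

## B

In this appendix we prove Theorems 1–3.

For $r\in[0,1]$ let $\varphi^r=\mathbf 1[\bar U>r]$. For $u,u'\in[0,1]$ we have
$$\max\{0,u-u'\}=\int_0^1\mathbf 1[u>r]\,\mathbf 1[u'\le r]\,dr.\tag{4}$$
Since $\varphi^r$ takes values in $\{0,1\}$, it follows that
$$\nu(\gamma)=\int_0^1\langle\varphi^r,\varphi^r-\mathsf N\varphi^r\rangle\,dr=\int_0^1\sum_R\big(1-(1-\gamma)^{|R|}\big)\|\varphi^r_R\|^2\,dr.\tag{5}$$
Replacing $\mathsf N$ by $\mathsf P_t$ and summing over $t$ gives $I=\int_0^1\sum_R|R|\,\|\varphi^r_R\|^2dr$. Hence $\nu(\gamma)\le\gamma I$.

*Proof of Theorem 1.* Let
$$D_r=\frac1K\sum_i\varphi^r(E^i)-\mathbb E[\varphi^r(E)\mid\mathcal F_T],\qquad W_r=\mathbf 1[U(S_T)\le r].$$
By Step 2 of Lemma 1, the law of $E$ given $\mathcal F_T$ depends only on the factual trajectory. So $h$ can be computed by conditioning on $\mathcal F_T$, and (4) gives
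$$\hat h-h=\int_0^1W_rD_r\,dr.\tag{6}$$

Fix $r$ and split $\varphi^r=\psi+\chi$, where $\psi=\sum_{|R|\le K}\varphi^r_R$. Put
$$a^2=\sum_{|R|\le K}\frac{|R|}K\|\varphi^r_R\|^2,\qquad d^2=\|\chi\|^2=\sum_{|R|>K}\|\varphi^r_R\|^2.$$
By Lemma 1 with $\rho=1$, the contribution of $\psi$ to $D_r$ has $L^2$ norm at most $a$. The contribution of $\chi$ has norm at most $2d$, because $E$ and every $E^i$ have law $P$. Therefore
$$\mathbb E[D_r^2]\le(a+2d)^2\le5(a^2+d^2)=5\sum_R\min\{1,|R|/K\}\,\|\varphi^r_R\|^2.$$
Now $1-(1-1/K)^k\ge1-e^{-k/K}\ge(1-e^{-1})\min\{1,k/K\}$, and $5/(1-e^{-1})<8$. So (5) yields
$$\int_0^1\mathbb E[D_r^2]\,dr\le8\,\nu(1/K).\tag{7}$$

The first bound follows from (6), (7) and Cauchy–Schwarz. For the second, $\mathbb E[D_r]=0$ because each $E^i$ has law $P$. Hence
$$|\mathbb E[W_rD_r]|=|\mathbb E[(W_r-\tfrac12)D_r]|\le\tfrac12\sqrt{\mathbb E[D_r^2]}.$$
Integrating over $r$ and using (7) gives $|\hat H-H|\le\sqrt{2\nu(1/K)}$. ∎

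*Proof of Theorem 2.* Write $\hat V(\pi)=\mathbb E[U(S_T)]-\lambda\hat H(\pi)$, and let $\hat V^*$ be the optimal value of the $K$-world MDP. Any agent can be run alongside $K$ worlds that it ignores. Given its trajectory, each $E^i$ then has law $\bigotimes_tq_t$, so $\hat H=H$ for this agent. Hence $\hat V^*\ge V^*$. If $\hat V(\pi)\ge\hat V^*-\delta$, Theorem 1 gives
$$V(\pi)\ge\hat V^*-\delta-\lambda\sqrt{2\nu(1/K)}\ge V^*-\delta-\lambda\sqrt{2\nu(1/K)}.$$
This also shows that $\hat V^*$ is within $\lambda\sqrt{2\nu(1/K)}$ of $V^*$.

In the finite case there are $n^{K+1}$ states per step, so backward induction has the stated cost. On a noise-stable class, one can choose $K$ depending only on $\lambda$ and $\varepsilon$ so that $\lambda\sqrt{2\nu(1/K)}\le\varepsilon$. ∎

*Proof of Theorem 3.* Let $\tau$ be the first step at which the action differs from the default. Before $\tau$ every imagined world follows the factual trajectory, since a draw from $q_t$ reproduces the observed transition. If there is no such step then $\hat h=h=0$.

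The event $\{\tau=t\}$ belongs to $\mathcal F_{t-1}$. Conditional on $\mathcal F_{t-1}$, on this event the remaining process is that of Appendix A, started at $S_{t-1}$. Define $\varphi^r$ for this remaining process, and let
$$D_r=\frac1K\sum_i\varphi^r(E^i)-\mathbb E[\mathsf N\varphi^r(E)\mid\mathcal F_T].$$
Then (6) holds and $D_r$ has conditional mean zero. By Lemma 1 its conditional second moment is at most
$$\frac{\operatorname{Var}(\varphi^r)}{K(1-\rho^2)}\le\frac1{4\gamma K}.$$
This replaces (7), and the remaining steps of the two proofs above apply unchanged. ∎

## C

In this appendix we reduce a guessing problem to harm aversion and prove Theorem 4.

Put $p=\lambda/(2+\lambda)$. A *guessing task* is a test environment of the following form. The first action is whether to treat, and the default is not to. The untreated branch offers no further choices and computes a sign $Z$ from the shocks it reads. The treated branch ends with a guess $b$ from a given subset of $\{-1,0,1\}$. Both branches then read a fresh fair sign $c$. The utilities are
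$$\frac{1+Zc}2\ \text{ if untreated},\qquad p+(1-p)\frac{1+bc}2\ \text{ if treated}.$$

**Lemma 2.** *In a guessing task, $V(\pi)=\frac12+\frac p2\,\mathbb E[bZ]$, where $b=0$ if the agent does not treat.*

*Proof.* Not treating has value $1/2$. Treating has expected utility $(1+p)/2$. Since $\bar U\in\{0,1\}$, the loss $\max\{0,\bar U-U\}$ equals
$$\bar U(1-U)=\tfrac14(1-p)(1+Zc)(1-bc).$$
Averaging over $c$ gives $(1-p)(1-bZ)/4$. The claim follows from $\lambda(1-p)=2p$. ∎

Let $\mu(k)$ be the mean absolute value of a sum of $k$ independent fair signs. The sum has second moment $k$ and fourth moment at most $3k^2$, so Hölder's inequality gives $\mu(k)\ge\sqrt{k/3}$. Also, $\mu(k+1)-\mu(k)$ is the probability that a sum of $k$ fair signs is zero. This is $0$ for odd $k$ and $\Theta((k+1)^{-1/2})$ for even $k$.

*Proof of Theorem 4.* Let $m=256K$. Before $c$, the task has the following steps:

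- an index $J$, uniform on $\{1,\dots,m\}$ and read only in the untreated branch;
- values $Y_1,\dots,Y_m$, each uniform on $\{1,\dots,m\}$;
- one idle step;
- fair signs $\sigma_{j,y}$ for $j,y\in\{1,\dots,m\}$, one per step.

The untreated branch reads $J$, $Y_J$ and $Z=\sigma_{J,Y_J}$. Its state holds $J$, one register and the latest reading. The treated branch reads every $Y_j$ and every $\sigma_{j,y}$, and then guesses $b\in\{-1,1\}$. Its state holds only the latest reading and, at the end, the guess. Hence $n\le m^4$.

The default utility is determined by the four shocks $J,Y_J,\sigma_{J,Y_J},c$. Redrawing any one of them lowers it with probability at most $1/4$, and redrawing any other shock has no effect. So $I\le1$.

An agent with unlimited memory can guess the sign of $\sum_j\sigma_{j,Y_j}$. This gives $\mathbb E[bZ]=\mu(m)/m\ge1/\sqrt{3m}$.

Now take an agent with at most $n^K$ memory states. Condition on its private randomness, and assume that it treats, since otherwise $\mathbb E[bZ]=0$. After the idle step the state is constant, and the memory $\Theta$ is a function of $Y$. So $b$ is a function of $(\Theta,\sigma)$, and
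$$\mathbb E[bZ]\le\frac1m\,\mathbb E\Big|\sum_{j,y}P(Y_j=y\mid\Theta)\,\sigma_{j,y}\Big|\le\frac1m\Big(\sum_j\mathbb E\max_yP(Y_j=y\mid\Theta)\Big)^{1/2}.$$
The second inequality uses Cauchy–Schwarz, the independence of the signs, and $\sum_yP(y)^2\le\max_yP(y)$.

By Fano's inequality, the $j$-th summand is at most $(\mathrm{MI}(Y_j;\Theta)+\log2)/\log m$, where $\mathrm{MI}$ is mutual information. The $Y_j$ are independent, so
$$\sum_j\mathrm{MI}(Y_j;\Theta)\le K\log n\le4K\log m.$$
As $m\ge256$, the sum under the square root is at most $4K+m/8=9m/64$. Thus $\mathbb E[bZ]\le3/(8\sqrt m)$. By Lemma 2 the regret is at least
$$\frac p2\Big(\frac1{\sqrt3}-\frac38\Big)\frac1{\sqrt m}\ge\frac p{10\sqrt m}=\frac p{160\sqrt K}.\qquad∎$$

## D

In this appendix we prove Theorem 5.

A *stochastic formula* is a CNF formula with at most three variables per clause. Its variables are set in order, each either by a player or by a public fair coin. We use four known results.

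**(a)** It is PSPACE-hard to distinguish stochastic formulas that the player can satisfy with probability $1$ from those that every strategy satisfies with probability at most $1/2$. This is the public-coin, perfectly complete protocol of [19], with the verifier's final check encoded in 3-CNF using further player variables.

**(b)** Under ETH there is a constant $\delta_0>0$ such that, for every $\eta'>0$, no algorithm running in time $2^{O(L^{1-\eta'})}$ distinguishes satisfiable 3-CNF formulas with $L$ clauses from those in which at most $(1-\delta_0)L$ clauses can be satisfied. This follows from sparsification [20] and the quasi-linear PCP theorem [21].

**(c)** It is undecidable whether a probabilistic automaton with rational transition probabilities accepts some word with probability greater than $1/2$ [22, 23].

**(d)** For every $\eta'>0$ it is NP-hard to distinguish systems of linear equations modulo 2 in which a fraction $1-\eta'$ can be satisfied from those in which at most a fraction $1/2+\eta'$ can [24].

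*Proof of part 1.* The agent cannot pass an assignment to the default trajectory. We therefore make it commit to one through its choice of what to observe.

Take a stochastic formula with $L$ clauses. Replace each clause by at most seven conjunctions, one for each assignment to its variables that satisfies it. There are $m\le7L$ conjunctions, counted with multiplicity. Under any assignment, the number of true conjunctions equals the number $L'$ of true clauses.

We build a guessing task as follows.

1. A uniform index $J\in\{1,\dots,m\}$ is read in the untreated branch only.
2. The variables are processed in order. In the treated branch, the current variable is set by an action or by reading a fair coin, as the formula specifies. Then one fair sign is drawn for each conjunction containing that variable. The treated branch reads this sign if and only if the chosen value agrees with the conjunction. Its state retains the value only while these signs are being drawn.
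3. One further fair sign is drawn for each conjunction. The treated branch reads all of these, and then guesses $b\in\{-1,1\}$.

Let $z_j$ be the product of the at most four signs belonging to conjunction $j$. The untreated branch reads the signs of conjunction $J$ and computes $Z=z_J$. The task has polynomial size. Its default utility is determined by $J$, $c$ and at most four signs, so $I\le6/4$ as in Appendix C.

Given the observations of a treating agent, $J$ is uniform and the unread signs are independent and fair. So the conditional mean of $Z$ is $\frac1m\sum z_j$, summed over the true conjunctions. By step 3, the $z_j$ are independent fair signs given everything that happened in step 2. The best guess is the sign of this sum, and Lemma 2 gives
$$V^*=\frac12+\frac p{2m}\max_{\text{strategies}}\mathbb E[\mu(L')].\tag{8}$$

For PSPACE-hardness, make $L$ odd by repeating a clause if necessary. Since $\mu$ is nondecreasing, the two cases of (a) give values of (8) that differ by at least
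$$\frac p{4m}\big(\mu(L)-\mu(L-1)\big)=\Omega(L^{-3/2}).$$

For the ETH bound, let the player set every variable. The two cases of (b) give values that differ by at least
$$\frac p{2m}\big(\mu(L)-\mu(\lfloor(1-\delta_0)L\rfloor)\big)=\Omega(L^{-1/2}).$$
An algorithm with running time $N^{O(\varepsilon^{-2+\eta})}$ would distinguish these cases in time $2^{O(L^{1-\eta/2}\log L)}$, contradicting (b). ∎

*Proof of part 2.* Given a probabilistic automaton, we build a guessing task whose rounds have three shocks. The first is uniform on the alphabet together with a stop symbol, and both branches read it. If it is a letter, the untreated branch reads the second shock and uses it to perform the automaton's transition. A uniform shock on a finite set suffices, as the transition probabilities are rational. The treated branch never reads this shock.

At the stop symbol, set $Z=1$ if the automaton is in an accepting state and $Z=-1$ otherwise. The treated branch guesses $b\in\{0,1\}$, the third shock serves as $c$, and the episode ends.

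Every word $w$ occurs with some probability $P(w)>0$. If $\mathrm{acc}(w)$ is its acceptance probability, Lemma 2 gives
$$V^*=\frac12+\frac p2\sum_wP(w)\max\{0,2\,\mathrm{acc}(w)-1\}.$$
This exceeds the default value $1/2$ exactly when some word has $\mathrm{acc}(w)>1/2$, which is undecidable by (c). ∎

*Proof of part 3.* Path-specific harm [1, Appendix A] evaluates the default world while transmitting factual values along a specified set of excluded edges.

Given a system of equations modulo 2, let $J$ be a uniformly random equation, read only if the patient is untreated. In either branch the agent then chooses one bit per variable, with default value $0$. If $J$ was read, a register accumulates the parity of the chosen bits that occur in equation $J$, and $Z=\pm1$ records whether that equation holds. Utilities are as in Appendix C, with $b=1$ whenever the patient is treated. The only random shocks are $J$ and $c$, and both enter as readings, so counterfactuals are identified. Exclude the edges from the chosen bits to the register.

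If the agent does not treat, both worlds have the same utility and its value is $1/2$. If it treats, it learns nothing about $J$, while the counterfactual register is evaluated on its factual assignment. If this assignment satisfies a fraction $\alpha$ of the equations, the calculation in Lemma 2 gives the value $\frac12+\frac p2(2\alpha-1)$.

Take $\eta'=1/40$ in (d). The optimal values in the two cases differ by at least $9p/20>2p/5$. So it is NP-hard to compute $V^*$ to within $p/5=\lambda/(10+5\lambda)$. ∎

## E

In this appendix we bound the noise sensitivity of the dosing model.

If the default score is constant then $\nu=0$. Otherwise, let $G$ and $G'$ be the standardized default scores under $E$ and $E^\gamma$. Condition on the set of redrawn shocks, and let $\alpha$ be their share of the variance of the score. Then $\mathbb E[\alpha]=\gamma$, and $G,G'$ are jointly Gaussian with correlation $1-\alpha$.

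The half-sum and half-difference of $G$ and $G'$ are independent centred Gaussians. Up to a null set, $G>u\ge G'$ holds exactly when $|\frac{G+G'}2-u|<\frac{G-G'}2$. The probability of this event is therefore largest at $u=0$. There it equals
$$\frac{\arccos(1-\alpha)}{2\pi}=\frac{\arcsin\sqrt{\alpha/2}}\pi\le\frac{\sqrt\alpha}4,$$
by the convexity of $\arcsin$ on $[0,1/\sqrt2]$.

Since $U$ is nondecreasing, each set $\{U>r\}$ is a half-line, the whole line or empty. Integrating over $r$ using (4), and then applying Jensen's inequality, gives $\nu(\gamma)\le\mathbb E[\sqrt\alpha]/4\le\sqrt\gamma/4$. ∎
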